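\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{fact}{Fact}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{question}{Question}[section]
\numberwithin{equation}{section}
\newcommand{\HH}{\mathcal H}
\newcommand{\R}{\mathbb R}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\innp}[1]{\langle#1\rangle}

\begin{document}
\title[Angles and changes of inner product]{On angles between convex cones\\ under a change of inner product}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Dixmier angle of two complementary closed subspaces equals that of their orthogonal complements in every equivalent inner product, and a suitable inner product makes it a right angle.

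We determine what remains of these two facts for convex cones. Among complementary closed cones at a positive angle, the first holds precisely for subspaces and for one explicit family of half-subspaces. For the second, fix $0<\alpha<\beta<\pi/2$ and an operator $B$ from a Banach space into a Hilbert space. We seek an operator into a Hilbert space that dominates $B$ and opens a given pair of cones from angle $\alpha$ to angle $\beta$. Its least norm, for the worst pair, is the $2$-summing norm of $B$, up to constants depending only on $\alpha$ and $\beta$. In infinite-dimensional separable Hilbert space, a single pair of cones characterizes the Hilbert--Schmidt operators in this way. In $\R^n$, for $n\ge3$ and $\alpha\le\beta/2$, the condition number required in the worst case is $\alpha^{-1}(\tan\beta)(1+\beta\sqrt n)$ up to absolute constants.
\end{abstract}
\maketitle

\section{Introduction}

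In what follows,
\[
\boxed{\ \HH\text{ is a real Hilbert space and }X\text{ is a real Banach space.}\ }
\]
Cones are convex and contain $0$, and operators are linear and bounded.

\begin{definition} {\bf (Dixmier angle)}
The \emph{angle} $\theta(K_1,K_2)$ between cones $K_1,K_2\subseteq X$ is the largest $\theta\in[0,\pi/2]$ such that
\begin{equation}\label{e:angle}
(\forall x\in K_1)(\forall y\in K_2)\quad \norm{x-y}\ge\tan(\theta/2)\norm{x+y}.
\end{equation}
\end{definition}

In $\HH$, this inequality reads $2\innp{x,y}\le(\cos\theta)(\norm x^2+\norm y^2)$. Since $x$ and $y$ can be scaled separately, $\theta(K_1,K_2)$ is then the Dixmier angle of Deutsch and Hundal \cite{DH}, whose cosine is
\[
c_0(K_1,K_2)=\sup\{\innp{x,y}\mid x\in K_1,\ y\in K_2,\ \norm x\le1,\ \norm y\le1\}.
\]

\begin{fact}\label{f:KKM} {\bf (Krein, Krasnoselskii, and Milman)} {\rm\cite[Theorem~15]{Deutsch}}
If $\HH$ is the direct sum of closed subspaces $M$ and $N$, then $c_0(M,N)=c_0(M^\perp,N^\perp)$.
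\end{fact}

See \cite{BKM} for a recent short proof of the companion identity for Friedrichs angles. Bauschke, Ouyang, and Wang \cite{BOW} asked which results of this kind survive for cones. They extended Hundal's inequality to closed cones with $c_0(K_1,K_2)<1$, and they found the following obstacle to extending Fact~\ref{f:KKM}.

\begin{fact}\label{f:BOW} {\bf (Bauschke, Ouyang, and Wang)} {\rm\cite[Theorem~4.1]{BOW}}
Closed cones with $K_1\cap K_2=\{0\}$ and $K_1-K_2=\HH$ are linear subspaces.
\end{fact}

The hypotheses of all these results are unaffected by passing to an equivalent inner product, whereas the angles change. The subspaces in Fact~\ref{f:KKM} can even be made orthogonal. This suggests \emph{the question of this paper: how does the angle between two cones respond to a change of inner product, and in particular, which linear maps can open it?}

Unless stated otherwise,
\[
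0<\alpha<\beta<\frac\pi2,\qquad \tau:=\tan\frac\alpha2,\qquad\sigma:=\tan\frac\beta2 .
\]

\begin{definition} {\bf (cost of opening)}
An operator $T$ from $X$ into a Hilbert space \emph{opens $(K_1,K_2)$ to $\beta$} if $\theta(TK_1,TK_2)\ge\beta$. It \emph{dominates} an operator $B$ defined on $X$ if $\norm{Tz}\ge\norm{Bz}$ for all $z\in X$. We set
\[
\Gamma_{\alpha,\beta}(B):=\sup_{\theta(K_1,K_2)\ge\alpha}\ \inf\{\norm T\mid T\text{ dominates $B$ and opens $(K_1,K_2)$ to }\beta\},
\]
where the supremum is over closed cones in $X$, and $\inf\varnothing=+\infty$.
\end{definition}

Domination prescribes how much of the space $T$ must retain. For the identity $\Id_n$ of Euclidean $\R^n$, the number $\Gamma_{\alpha,\beta}(\Id_n)$ is the condition number needed in the worst case. Our results are as follows.

\begin{enumerate}
\item Among closed cones with $c_0(K_1,K_2)<1$ and $K_1+K_2=\HH$, we find all pairs that satisfy Fact~\ref{f:KKM}, with polar cones, in every equivalent inner product. Some are nonlinear (Theorem~\ref{t:KKM}).
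\item For every Banach space $X$ and every operator $B$ from $X$ into a Hilbert space, $\Gamma_{\alpha,\beta}(B)$ is equivalent to the $2$-summing norm $\pi_2(B)$, with constants depending only on $\alpha,\beta$ (Theorems~\ref{t:open} and~\ref{t:pi2}). In infinite-dimensional separable Hilbert space, one pair of cones detects all operators that are not Hilbert--Schmidt (Theorem~\ref{t:HS}).
\item For $n\ge3$ and $\alpha\le\beta/2$, up to absolute constants,
\[
\Gamma_{\alpha,\beta}(\Id_n)\asymp\frac{\tan\beta}{\alpha}\,\bigl(1+\beta\sqrt n\bigr)
\]
(Theorem~\ref{t:law}). When $\beta\sqrt n\to0$, the cost is asymptotically the same as for subspaces.
\end{enumerate}

In related work, Seeger and Sossa \cite{SS} study critical angles between cones in a fixed inner product, and Amelunxen and Lotz \cite{AL} connect the Dixmier angle with condition numbers. Pe\~na, Roshchina, and Soheili \cite{PRS} precondition systems of linear inequalities, and Jayaraman \cite{Jay} makes certain cones self-dual by changing the inner product. We are not aware of a published treatment of the questions above. Our upper bounds combine a fixed point argument with the factorization idea of Douglas \cite{Douglas} and the separation argument behind Pietsch's theorem. Our lower bounds use rotations of the kind found by Kashin \cite{Kashin} and Krivine \cite{Krivine}.

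Section~\ref{s:aux} records the tools we need. Section~\ref{s:pos} contains the classification and the upper bounds, and Section~\ref{s:neg} the matching lower bounds.

We write $K^\ominus$ for the polar cone, $\norm\cdot_{\HS}$ for the Hilbert--Schmidt norm, and $\Omega$ for the closed unit ball of $X^*$ with its weak$^*$ topology. In $\R^N$ the norm is Euclidean, while $|a|$, $a^+$, and inequalities are coordinatewise. Finally, $\pi_2(B)$ is the supremum of $(\sum_i\norm{Bz_i}^2)^{1/2}$ over finite families satisfying
\begin{equation}\label{e:weak}
\sup_{\phi\in\Omega}\sum_i\phi(z_i)^2\le1 ,
\end{equation}
and $B$ is \emph{$2$-summing} if $\pi_2(B)<\infty$.

\section{Auxiliary results}\label{s:aux}

The facts collected here are known.

\begin{fact}\label{f:cones}
Let $K_1,K_2$ be closed cones in $\HH$.
\begin{enumerate}
\item {\rm\cite[Theorem~4.7]{BOW2}} If $c_0(K_1,K_2)<1$, then $K_1-K_2$ is closed.
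\item {\rm(open mapping theorem, \cite{Robinson})} If $K_1+K_2=\HH$, then there is $C>0$ such that every $z\in\HH$ equals $x+y$ for some $x\in K_1$, $y\in K_2$ with $\norm x+\norm y\le C\norm z$.
\end{enumerate}
\end{fact}

\begin{fact}\label{f:Pietsch} {\rm\cite[Chapters~2 and~4]{DJT}}
An operator $B$ on $X$ is $2$-summing if and only if some finite positive Radon measure $\mu$ on $\Omega$ satisfies $\norm{Bz}^2\le\int\phi(z)^2\,d\mu(\phi)$ for all $z$. The least mass of such a measure is $\pi_2(B)^2$. Between Hilbert spaces, $\pi_2(B)=\norm B_{\HS}$. If $\dim X=n$, then $\pi_2(\Id_X)=\sqrt n$.
\end{fact}

\begin{fact}\label{f:Fan} {\bf (Ky Fan)} {\rm\cite[Chapter~9]{DJT}}
Let $\mathcal W$ be a convex family of continuous affine functions on a compact convex subset of a Hausdorff topological vector space. If each member of $\mathcal W$ is nonpositive somewhere, then all members are nonpositive at a common point.
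\end{fact}

\begin{fact}\label{f:Dvo} {\bf (Dvoretzky--Milman, Gaussian form)} {\rm\cite[Chapter~4]{Pisier}}
For each $\varepsilon\in(0,1)$ there is $\eta>0$ with the following property. Let $(z_i)$ satisfy \eqref{e:weak}, let $g=\sum_i\gamma_iz_i$ with independent standard Gaussian coefficients, and put $\mu=\mathbb E\norm g$. If $1\le k\le\eta\mu^2$ and $g_1,\dots,g_k$ are independent copies of $g$, then with probability at least $1/2$ the map $Ua=\mu^{-1}\sum_ja_jg_j$ satisfies
\[
(\forall a\in\R^k)\quad(1-\varepsilon)\norm a\le\norm{Ua}\le(1+\varepsilon)\norm a .
\]
\end{fact}

\begin{fact}\label{f:cap} {\rm\cite[Lemma~2.2]{Ball}}
If $u,v\in\R^m$ are unit vectors and $J$ is a Haar distributed orthogonal matrix, then $\mathbb P(|\innp{u,Jv}|>t)\le2e^{-mt^2/2}$ for $t>0$.
\end{fact}

\begin{fact}\label{f:Paley} {\bf (Paley)} {\rm(see \cite{Burk})}
There is an absolute constant $C_P$ such that the dyadic martingale differences $(u_j)_{j\ge0}$ of every $u\in L^2[0,1]$, with $u_0=\int u$, satisfy $\norm{(\sum_ju_j^2)^{1/2}}_{4/3}\le C_P\norm u_{4/3}$.
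\end{fact}

We shall also use several times the elementary inequality
\begin{equation}\label{e:elem}
(s+\lambda\xi)^2-\xi^2\le\frac{s^2}{1-\lambda^2}\qquad(s,\xi\in\R,\ 0\le\lambda<1).
\end{equation}

\section{Positive results}\label{s:pos}

Passing to an equivalent inner product amounts to applying an automorphism $T$ of $\HH$. We first identify the cones for which Fact~\ref{f:KKM} holds regardless of $T$.

\begin{theorem}\label{t:KKM} {\bf (Fact~\ref{f:KKM} in every inner product)}
Let $K_1,K_2$ be closed cones with $c_0(K_1,K_2)<1$ and $K_1+K_2=\HH$.
\begin{enumerate}
\item The inequality
\begin{equation}\label{e:Hundal}
c_0(TK_1,TK_2)\le c_0\bigl((TK_1)^\ominus,(TK_2)^\ominus\bigr)
\end{equation}
holds for every automorphism $T$ if and only if $K_1\cap(-K_2)$ has dimension at most one.
\item Equality holds for every automorphism $T$ if and only if both cones are subspaces, or
\begin{equation}\label{e:half}
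K_1=L_1+\R_+e,\qquad K_2=L_2-\R_+e,
\end{equation}
where $\HH$ is the direct sum of closed subspaces $L_1,L_2$ and a line $\R e$.
\end{enumerate}
\end{theorem}

\begin{proof}
The hypotheses and both conditions are invariant under $T$, so we may take $T=\Id$ when proving sufficiency.

\emph{Step 1: the pairs \eqref{e:half} give equality.} With $M_i=L_i+\R e$, we claim that
\begin{equation}\label{e:max}
c_0(K_1,K_2)=\max\{c_0(M_1,L_2),\,c_0(L_1,M_2)\}.
\end{equation}
Each element of $M_1\times L_2$ or $L_1\times M_2$ lies in $K_1\times K_2$ up to sign, which gives ``$\ge$''. Conversely, let $x=l_1+se\in K_1$ and $y=l_2-te\in K_2$. Along the pairs $(x+\lambda e,y+\lambda e)$, $-s\le\lambda\le t$, the difference is constant and the norm of the sum is largest at an endpoint. The endpoints lie in $L_1\times M_2$ and $M_1\times L_2$, so \eqref{e:angle} gives ``$\le$''.

Choose $f\perp L_1+L_2$ with $\innp{f,e}=1$. Then $K_1^\ominus=M_1^\perp-\R_+f$ and $K_2^\ominus=M_2^\perp+\R_+f$, and $M_i^\perp+\R f=L_i^\perp$. The argument just given shows that
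\[
c_0(K_1^\ominus,K_2^\ominus)=\max\{c_0(L_1^\perp,M_2^\perp),\,c_0(M_1^\perp,L_2^\perp)\},
\]
which equals \eqref{e:max} by Fact~\ref{f:KKM}.

\emph{Step 2: sufficiency in (1).} If $K_1\cap(-K_2)=\{0\}$, then both cones are subspaces by Fact~\ref{f:BOW}, and Fact~\ref{f:KKM} applies. Otherwise $K_1\cap(-K_2)$ is a ray $\R_+e$, because $K_1\cap K_2=\{0\}$. Let $\pi\colon\HH\to\HH/\R e$ be the quotient map. If $z=x+y$ and $-z=x'+y'$ with $x,x'\in K_1$ and $y,y'\in K_2$, then $x+x'\in\R_+e$. Hence $Pz:=\pi x$ does not depend on the decomposition of $z$. The map $P$ is additive and positively homogeneous, hence linear, and it is bounded by Fact~\ref{f:cones}(2). The closed subspaces $M_1=\ker(\pi-P)\supseteq K_1$ and $M_2=\ker P\supseteq K_2$ have sum $\HH$ and intersection $\R e$.

The cone $K_1-K_2$ is closed by Fact~\ref{f:cones}(1). It omits $-e$, since $-e=x-y$ would give $x+e=y=0$ and then $-e\in K_1\cap K_2$. Thus some $f$ with $\innp{f,e}=1$ is nonnegative on $K_1-K_2$. Put $L_i=M_i\cap\{f\}^\perp$. Then
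\begin{equation}\label{e:incl}
K_1\subseteq L_1+\R_+e,\qquad K_2\subseteq L_2-\R_+e .
\end{equation}
Polarity reverses these inclusions, so Step~1 yields \eqref{e:Hundal}.

\emph{Step 3: necessity in (1).} First, $c_0(K_1^\ominus,K_2^\ominus)<1$. Indeed, for $u\in K_1^\ominus$ and $v\in K_2^\ominus$, write $u+v=x+y$ as in Fact~\ref{f:cones}(2). Then
\[
\norm{u+v}^2=\innp{u+v,x+y}\le\innp{v-u,x-y}\le C\norm{u-v}\norm{u+v}.
\]
Suppose that $e_1,e_2\in K_1\cap(-K_2)$ are linearly independent, scaled so that $e=e_1+e_2$ is a unit vector. Let $T_\lambda$ multiply $e$ by $\lambda\in(0,1)$ and fix $\{e\}^\perp$. As $\lambda\downarrow0$, the vectors $T_\lambda e_1$ and $-T_\lambda e_2$ have the same nonzero limit, so $c_0(T_\lambda K_1,T_\lambda K_2)\to1$. On the other hand, $(T_\lambda K_i)^\ominus=T_\lambda^{-1}K_i^\ominus$, the map $T_\lambda^{-1}$ does not decrease norms, and
\[
\innp{T_\lambda^{-1}u,T_\lambda^{-1}v}=\innp{u,v}+(\lambda^{-2}-1)\innp{u,e}\innp{v,e}\le\innp{u,v}.
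\]
The right side of \eqref{e:Hundal} therefore stays at most $c_0(K_1^\ominus,K_2^\ominus)<1$, and \eqref{e:Hundal} fails for small $\lambda$.

\emph{Step 4: necessity in (2).} Suppose that equality always holds and that the cones are not both subspaces. Steps~2 and~3 give \eqref{e:incl}. Since $c_0(K_1,K_2)<1$, the argument with $T_\lambda$ also applies to the polar pair. Hence $K_1^\ominus\cap(-K_2^\ominus)=-\R_+f$, and $K_1-K_2$ is the half-space $\{z\mid\innp{f,z}\ge0\}$. Write $l\in L_1$ as $x-y$ with $x\in K_1$, $y\in K_2$. Then $\innp{f,x}=\innp{f,y}=0$, so $y=x-l\in L_1\cap L_2=\{0\}$. Thus $L_1\subseteq K_1$. Likewise $L_2\subseteq K_2$, which proves \eqref{e:half}.
\end{proof}

\begin{remark} {\bf (polar--polar pairs)}
In \cite[Example~3.1]{BOW}, inequality \eqref{e:Hundal} fails and $K_1\cap(-K_2)=\R^2_+$. By Theorem~\ref{t:KKM}, two is the least dimension of this intersection that permits a failure under the theorem's hypotheses.
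\end{remark}

We turn to opening the angle. For the rest of this section, $K_1,K_2\subseteq X$ are arbitrary cones with $\theta(K_1,K_2)\ge\alpha$. Put
\[
\kappa:=\frac{\sigma}{\tau(1-\sigma^2)}=\frac{\tan\beta}{2\tau},\qquad\text{so that}\qquad1\le\kappa\le\frac{\tan\beta}{\alpha}.
\]
Given $x_1,\dots,x_N\in K_1$ and $y_1,\dots,y_N\in K_2$, define $S,D\colon\R^N\to X$ and a quadratic form $W$ on $X^*$ by
\begin{equation}\label{e:W}
\begin{gathered}
Sa=\sum_ia_i(x_i+y_i),\qquad Da=\sum_ia_i(x_i-y_i),\\
W(\phi)=\sigma^2\norm{S^*\phi}^2-\norm{D^*\phi}^2 .
\end{gathered}
\end{equation}
Concatenating and scaling families shows that these forms make up a convex cone $\mathcal W$. Applying \eqref{e:angle} to $\sum(a_i-b_i)x_i$ and $\sum(a_i+b_i)y_i$ gives
\begin{equation}\label{e:basic}
a\ge|b|\quad\Longrightarrow\quad\tau\norm{Sa-Db}\le\norm{Da-Sb}.
\end{equation}
For subspaces the restriction $a\ge|b|$ is unnecessary. The next lemma bounds the price of removing it for cones.

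\begin{lemma}\label{l:key}
Suppose that $r>0$, that $G\colon\R^N\to\R^N$ is continuous, and that
\begin{equation}\label{e:G}
(\forall a\in\R^N)\quad\sigma^{-2}\norm{G(a)}^2+r^{-2}\norm{Da-SG(a)}^2\le\norm a^2 .
\end{equation}
Then, for all $f,g\in\R^N$,
\[
\tau\norm{Sf-Dg}\le\norm{Df-Sg}+\frac{2r}{\sqrt{1-\sigma^2}}\,\norm{(|g|-f)^+}.
\]
\end{lemma}

\begin{proof}
Let $d=(|g|-f)^+$. The map $a\mapsto|G(a)|+d$ sends the ball of radius $\norm d/(1-\sigma)$ into itself. By Brouwer's theorem it has a fixed point $a$. Put $b=G(a)$. Then $a\ge|b|$ and $a+f\ge|b+g|$. Apply \eqref{e:basic} to $(a,b)$ and to $(a+f,b+g)$. The triangle inequality gives
\[
\tau\norm{Sf-Dg}\le\norm{Df-Sg}+2\norm{Da-Sb}.
\]
Finally, \eqref{e:G} and \eqref{e:elem} yield
\[
r^{-2}\norm{Da-Sb}^2\le(\norm d+\norm b)^2-\sigma^{-2}\norm b^2\le\frac{\norm d^2}{1-\sigma^2}.\qedhere
\]
\end{proof}

\begin{theorem}\label{t:open} {\bf (opening by $2$-summing operators)}
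Let $K_1,K_2\subseteq X$ be cones with $\theta(K_1,K_2)\ge\alpha$, and let $B$ be a $2$-summing operator from $X$ into any Banach space. Then some operator $T$ dominates $B$, opens $(K_1,K_2)$ to $\beta$, and satisfies
\[
\norm T\le\pi_2(T)\le6\,\frac{\tan\beta}{\alpha}\,\pi_2(B).
\]
\end{theorem}

\begin{proof}
We first show that
\begin{equation}\label{e:sup}
(\forall W\in\mathcal W)\quad\max_\Omega W\le25\kappa^2\max_\Omega(-W).
\end{equation}
Let $W$ be as in \eqref{e:W}, and take $r>0$ with $r^2\ge\max_\Omega(-W)$. By homogeneity,
\begin{equation}\label{e:dual}
(\forall\phi\in X^*)\quad\norm{D^*\phi}^2\le\sigma^2\norm{S^*\phi}^2+r^2\norm\phi^2 .
\end{equation}
Define an equivalent norm $p$ on $X$ by
\[
p(z)^2=\min_{b\in\R^N}\bigl(\sigma^{-2}\norm b^2+r^{-2}\norm{z-Sb}^2\bigr).
\]
This is a quotient norm, and the square of its dual norm is the right side of \eqref{e:dual}. By Hahn--Banach, $p(Da)\le\norm a$. Let $G(a)$ be the minimizer for $z=Da$, which is unique by strict convexity. Then \eqref{e:G} holds. The map $G$ is locally bounded and has closed graph, so it is continuous.

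For a unit vector $f\in\R^N$, apply Lemma~\ref{l:key} with $g=G(f)$. Since $\norm g\le\sigma$, $\norm{Df-Sg}\le r$, and $\norm{(|g|-f)^+}\le2$, we obtain
\[
\norm{Sf-Dg}\le M:=\frac{5r}{\tau\sqrt{1-\sigma^2}} .
\]
Thus $\phi(Sf)\le M+\sigma\norm{D^*\phi}$ for $\phi\in\Omega$. Maximizing over $f$ and using \eqref{e:elem},
\[
W(\phi)\le\bigl(\sigma M+\sigma^2\norm{D^*\phi}\bigr)^2-\norm{D^*\phi}^2\le\frac{\sigma^2M^2}{1-\sigma^4}\le25\kappa^2r^2 .
\]
Letting $r^2$ decrease to $\max_\Omega(-W)$ proves \eqref{e:sup}.

Let $\mu$ be a measure of mass $\pi_2(B)^2$ as in Fact~\ref{f:Pietsch}. The positive Radon measures $\nu$ on $\Omega$ of mass $25\kappa^2\mu(\Omega)$ form a weak$^*$ compact convex set. For each $W\in\mathcal W$, concentrating $\nu$ at a minimizer of $W$ gives $\int W\,d(\mu+\nu)\le0$, by \eqref{e:sup}. By Fact~\ref{f:Fan}, one $\nu$ satisfies this inequality for all $W\in\mathcal W$.

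Define $T\colon X\to L^2(\mu+\nu)$ by $(Tz)(\phi)=\phi(z)$. Then $T$ dominates $B$, and $\pi_2(T)^2\le(1+25\kappa^2)\pi_2(B)^2\le36\kappa^2\pi_2(B)^2$. The forms with $N=1$ give $\sigma\norm{T(x+y)}\le\norm{T(x-y)}$ for all $x\in K_1$, $y\in K_2$.
\end{proof}

\begin{corollary}
Let $K_1,K_2\subseteq X$ be cones with $\theta(K_1,K_2)\ge\alpha$.
\begin{enumerate}
\item If $X$ is separable, then an injective $2$-summing operator opens the pair to $\beta$.
\item If $\dim X=n$, then the angle is at least $\beta$ in some Euclidean norm $\norm\cdot_*$ with $\norm\cdot\le\norm\cdot_*\le6\alpha^{-1}(\tan\beta)\sqrt n\,\norm\cdot$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (1), take $Bz=(2^{-k}\phi_k(z))_k\in\ell^2$, where $(\phi_k)$ is a sequence in $\Omega$ that separates points. For (2), take $B=\Id_X$.
\end{proof}

For fixed angles, the order $\sqrt n$ in John's theorem thus suffices both to make the norm Euclidean and to open the cones. If the norm is Euclidean from the start, then small angles cost much less.

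\begin{theorem}\label{t:upper} {\bf (Euclidean upper bound)}
For every $n\ge1$,
\[
\Gamma_{\alpha,\beta}(\Id_n)\le\Lambda:=\kappa\bigl(1+2\sigma\sqrt n\bigr).
\]
\end{theorem}

\begin{proof}
Identify $W\in\mathcal W$ with the matrix $\sigma^2SS^*-DD^*$, and let $W_\pm$ be its positive and negative parts. For $\varepsilon>0$, put
\[
R=W_-+\varepsilon\Id,\quad r^2=\tr R,\quad Z=\sigma^2SS^*+R,\quad G=\sigma^2S^*Z^{-1}D .
\]
Then $Q:=D-SG=RZ^{-1}D$. Since $DD^*\preceq Z$,
\[
\sigma^{-2}\norm{Ga}^2+\norm{R^{-1/2}Qa}^2=\norm{Z^{-1/2}Da}^2\le\norm a^2 .
\]
Hence \eqref{e:G} holds and $\norm Q_{\HS}\le\norm{R^{1/2}}_{\HS}=r$. Moreover $\norm G_{\HS}\le\sigma\sqrt n$, because $\norm G\le\sigma$ and $G$ has rank at most $n$.

Apply Lemma~\ref{l:key} to each standard basis vector $f$, with $g=Gf$. As $f\ge0$, we have $(|g|-f)^+\le|g|$. For $F=S-DG$, Minkowski's inequality gives
\[
\tau\norm F_{\HS}\le\norm Q_{\HS}+\frac{2r\norm G_{\HS}}{\sqrt{1-\sigma^2}}\le\frac{r(1+2\sigma\sqrt n)}{\sqrt{1-\sigma^2}} .
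\]
From $\norm{S^*\phi}\le\norm{F^*\phi}+\sigma\norm{D^*\phi}$ and \eqref{e:elem} we get $W\preceq\sigma^2(1-\sigma^4)^{-1}FF^*$. Therefore $\tr W_+\le\Lambda^2r^2$, and letting $\varepsilon\downarrow0$ gives $\tr W_+\le\Lambda^2\tr W_-$.

The minimum of $\tr(AW)$ over $\Id\preceq A\preceq\Lambda^2\Id$ is $\tr W_+-\Lambda^2\tr W_-\le0$. By Fact~\ref{f:Fan}, one such $A$ satisfies $\tr(AW)\le0$ for all $W\in\mathcal W$. Then $T=A^{1/2}$ dominates $\Id_n$, has norm at most $\Lambda$, and opens the pair to $\beta$.
\end{proof}

\section{Negative results}\label{s:neg}

Let $E_m$ be the space $L^2$ of the uniform probability measure on $m$ points, and let $E_\infty=L^2[0,1]$. We write $\norm\cdot$ and $\norm\cdot_1$ for their $L^2$ and $L^1$ norms. The following lemma is a variant of Kashin's theorem \cite{Kashin} and of its infinite-dimensional form \cite{Krivine}. The arguments are standard (compare \cite{LV}), and we include them to obtain the precise inequality we need.

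\begin{lemma}\label{l:Kashin}
For each $\delta\in(0,1)$ there is $C_\delta>0$ such that every $E_m$, $1\le m\le\infty$, carries an orthogonal operator $J$ with
\begin{equation}\label{e:Kashin}
2|\innp{u,Jv}|\le\delta\bigl(\norm u^2+\norm v^2\bigr)+C_\delta\bigl(\norm u_1^2+\norm v_1^2\bigr)
\end{equation}
for all $u,v$. For $m=\infty$, we may require that $J$ preserve each space $V_j$ of functions constant on the dyadic intervals of length $2^{-j}$.
\end{lemma}

\begin{proof}
Let $m<\infty$. Choose $\gamma\in(0,1)$ with $2\gamma\log(18e/\gamma)<\delta^2/32$, and set $k=\lfloor\gamma m\rfloor$. We claim that some $J$ satisfies $|\innp{u,Jv}|\le\frac\delta2\norm u\norm v$ whenever $u$ and $v$ are each supported on at most $k$ points. This is trivial for $k=0$. Otherwise, for every $k$-point support, choose a $\frac14$-net of the corresponding unit sphere with at most $9^k$ elements. There are at most $(9e/\gamma)^{\gamma m}$ net points in all, and
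\[
2(9e/\gamma)^{2\gamma m}e^{-m\delta^2/32}<1 .
\]
By Fact~\ref{f:cap}, some $J$ has $|\innp{u,Jv}|\le\delta/4$ for all net points $u,v$. Passing from the nets to the spheres at most doubles this bound, which proves the claim.

For general $u$, let $u'$ be its restriction to $\{|u|>\norm u_1/\gamma\}$. This set has at most $k$ points, and $\norm{u-u'}\le\gamma^{-1/2}\norm u_1$. Splitting $v$ in the same way gives
\[
2|\innp{u,Jv}|\le\delta\norm u\norm v+2\gamma^{-1/2}\bigl(\norm u_1\norm v+\norm u\norm v_1\bigr).
\]
This implies \eqref{e:Kashin} with the constant $2/(\gamma\delta)$.

Now let $m=\infty$. Through the Haar basis, each of the mutually orthogonal spaces $V_0$ and $V_j\cap V_{j-1}^\perp$, $j\ge1$, is isometric in both norms to a finite-dimensional $E_{m'}$. On each of them choose an operator as above for $\delta/2$, and let $J$ be the direct sum. By Minkowski's inequality, Fact~\ref{f:Paley}, and H\"older's inequality, the components $u_j$ of $u$ satisfy
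\[
\sum_j\norm{u_j}_1^2\le\Big\|\Bigl(\sum_ju_j^2\Bigr)^{1/2}\Big\|_1^2\le C_P^2\norm u_{4/3}^2\le C_P^2\norm u_1\norm u .
\]
Sum the inequalities for the components, and use $C\norm u_1\norm u\le\frac\delta2\norm u^2+\frac{C^2}{2\delta}\norm u_1^2$ and its analogue for $v$.
\end{proof}

All our lower bounds for nonlinear cones come from one construction.

\begin{proposition}\label{p:model}
For each $q\in(0,1)$ there is $c_q>0$ with the following property. If $\tau\le q\sigma$ and $1\le m\le\infty$, then $\HH=\R\times E_m\times E_m$ contains closed cones with $\theta(K_1,K_2)\ge\alpha$ and $K_1+K_2=\HH$ such that every $T$ opening them to $\beta$ satisfies
\[
\norm T\ge c_q\,\frac{\sigma^2}{\tau}\,\max\bigl\{\norm{T_1}_{\HS},\ (\tan\beta)\norm{T_2}_{\HS}\bigr\}.
\]
Here $T_1u=T(0,u,0)$ and $T_2w=T(0,0,w)$.
\end{proposition}

\begin{proof}
Suppose first that $\tau=q\sigma$. Set
\[
\rho=\frac{(1+q)\sigma}{2},\qquad\delta=\frac14\Bigl(1-\frac{\tau^2}{\rho^2}\Bigr),\qquad h=\sqrt{C_\delta/\delta}.
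\]
Then $\tau<\rho<\sigma<1$, and $\delta$ and $h$ depend only on $q$. With $J$ from Lemma~\ref{l:Kashin}, define
\begin{align*}
K_1&=\{(t,\ u+\rho Ju,\ w)\mid t\ge h\norm u_1,\ w\in E_m\},\\
K_2&=\{(-t',\ v-\rho Jv,\ w')\mid t'\ge h\norm v_1,\ |w'|\le\delta v\text{ a.e.}\}.
\end{align*}
These are closed cones, because $\Id\pm\rho J$ are invertible. The vector $(1,0,0)$ is interior to $K_1$ and its negative lies in $K_2$. Hence $K_1+K_2=\HH$.

\emph{The angle.} For $x\in K_1$ and $y\in K_2$ written as above, put $a=u+v$, $b=u-v$, $\ell=t+t'$, and $\Sigma=\norm b^2+\rho^2\norm a^2$. Then
\[
x-y=(\ell,\ b+\rho Ja,\ w-w'),\qquad x+y=(t-t',\ a+\rho Jb,\ w+w').
\]
Since $1-\rho^2\tau^2\ge1-\tau^2\ge4\delta$ and $\rho^2-\tau^2=4\delta\rho^2$,
\begin{align*}
\norm{x-y}^2-\tau^2\norm{x+y}^2\ge{}&4\delta(\ell^2+\Sigma)-2|\innp{b,J(\rho a)}|-2|\innp{\rho a,Jb}|\\
&-\bigl(\tau^2\norm{w+w'}^2-\norm{w-w'}^2\bigr).
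\end{align*}
We have $\norm a_1,\norm b_1\le\ell/h$. By \eqref{e:Kashin}, the two cross terms therefore add up to at most $2\delta\Sigma+4\delta\ell^2$. By \eqref{e:elem}, the last bracket is at most
\[
\frac{4\tau^2\norm{w'}^2}{1-\tau^2}\le\delta\rho^2\norm v^2\le\delta\Sigma .
\]
Thus $\norm{x-y}\ge\tau\norm{x+y}$, that is, $\theta(K_1,K_2)\ge\alpha$.

\emph{The cost.} Let $T$ open the pair to $\beta$, and put $z=T(1,0,0)$. Let $V=E_m$ if $m<\infty$, and let $V$ be any $V_j$ otherwise. The normalized indicator functions $e_1,\dots,e_k$ of the atoms of $V$ form an orthonormal basis of $V$ with $\norm{e_i}_1=k^{-1/2}$. The family $(Je_i)$ is also an orthonormal basis of $V$. Put $N_1=\norm{T_1|_V}_{\HS}$, $N_2=\norm{T_2|_V}_{\HS}$, and
\[
x_i=(hk^{-1/2},\,e_i+\rho Je_i,\,0)\in K_1,\qquad y_i=(-hk^{-1/2},\,e_i-\rho Je_i,\,0)\in K_2 .
\]
Applied to $Tx_i$ and $Ty_i$, inequality \eqref{e:angle} gives $\sigma\norm{T_1e_i}\le\norm{hk^{-1/2}z+\rho T_1Je_i}$. Taking $\ell^2$ norms in $i$ yields $\sigma N_1\le h\norm z+\rho N_1$, so
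\[
N_1\le\frac{2h\norm z}{(1-q)\sigma}.
\]
Next let $p_i=T_2e_i$. Then $\R p_i\subseteq TK_1$ and $Ty_i\pm\delta p_i\in TK_2$. Write $Ty_i=\lambda_ip_i+n_i$ with $n_i\perp p_i$. As the angle is at least $\beta$, we have $(\tan\beta)|\lambda_i\pm\delta|\norm{p_i}\le\norm{n_i}$ for both signs. Hence $\delta(\tan\beta)\norm{p_i}\le\norm{Ty_i}$, and
\[
\delta(\tan\beta)N_2\le h\norm z+2N_1\le\frac{5h\norm z}{(1-q)\sigma}.
\]
Taking the supremum over $V$, we conclude that
\begin{equation}\label{e:axis}
\norm{T(1,0,0)}\ge\frac{\delta(1-q)\sigma}{5h}\max\bigl\{\norm{T_1}_{\HS},(\tan\beta)\norm{T_2}_{\HS}\bigr\}.
\end{equation}

\emph{General $\tau\le q\sigma$.} Let $P$ multiply the first coordinate by $\lambda=\tau/(q\sigma)\le1$, and take the images under $P$ of the cones constructed for $q\sigma$. They have angle at least $\alpha$, since $\lambda\norm\cdot\le\norm{P\,\cdot}\le\norm\cdot$. If $T$ opens them to $\beta$, then \eqref{e:axis} applies to $TP$, and $\norm{TP(1,0,0)}\le\lambda\norm T$. This proves the assertion with $c_q=q\delta(1-q)/(5h)$.
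\end{proof}

We now show that the $2$-summing norm in Theorem~\ref{t:open} is the right quantity in every Banach space.

\begin{theorem}\label{t:pi2} {\bf (the cost is the $2$-summing norm)}
There is $c>0$, depending only on $\alpha$ and $\beta$, such that every operator $B$ from a Banach space $X$ into a Hilbert space satisfies
\[
c\,\pi_2(B)\le\Gamma_{\alpha,\beta}(B)\le6\,\frac{\tan\beta}{\alpha}\,\pi_2(B).
\]
In particular, $\Gamma_{\alpha,\beta}(B)$ is finite if and only if $B$ is $2$-summing.
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{t:open}. For the lower bound we may assume that $\norm B=1$, so that $\Gamma_{\alpha,\beta}(B)\ge1$. Choose $\varepsilon\in(0,1)$ with $\tau':=\tau(1+\varepsilon)/(1-\varepsilon)<\sigma$, and take $\eta$ from Fact~\ref{f:Dvo}. Let $(z_i)$ satisfy \eqref{e:weak}, and put $p=(\sum_i\norm{Bz_i}^2)^{1/2}$. It suffices to prove $\Gamma_{\alpha,\beta}(B)\ge cp$ when $p$ exceeds a threshold depending only on $\eta$.

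With $g$ and $\mu$ as in Fact~\ref{f:Dvo}, we have $\mathbb E\norm{Bg}^2=p^2$ and $\mathbb E\norm{Bg}^4\le3p^4$. H\"older's inequality gives $\mu\ge\mathbb E\norm{Bg}\ge p/\sqrt3$. We may therefore assume that $m:=\lfloor\eta\mu^2/3\rfloor\ge17$. Take $k=2m+1$, and identify $\R^k$ with $\R\times E_m\times E_m$ by means of orthonormal bases of the factors. By Chebyshev's inequality, the sum of $\norm{Bg_j}^2$ over the $m$ indices of the middle factor is less than $mp^2/2$ with probability at most $8/m<1/2$. Hence some realization of $U$ satisfies the conclusion of Fact~\ref{f:Dvo} and also
\[
\norm{(BU)_1}_{\HS}^2\ge\frac{mp^2}{2\mu^2}\ge\frac{\eta p^2}{12}.
\]
Let $K_1,K_2$ be the cones of Proposition~\ref{p:model} for $\tau'$ and $q=\tau'/\sigma$. The closed cones $UK_1,UK_2\subseteq X$ have angle at least $\alpha$. If $T$ dominates $B$ and opens them to $\beta$, then
\[
2\norm T\ge\norm{TU}\ge c_q\frac{\sigma^2}{\tau'}\norm{(TU)_1}_{\HS}\ge c_q\frac{\sigma^2}{\tau'}\sqrt{\frac\eta{12}}\;p .\qedhere
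\]
\end{proof}

In separable Hilbert space, the cones need not depend on $B$.

\begin{theorem}\label{t:HS} {\bf (one pair detects the Hilbert--Schmidt class)}
Let $\HH$ be separable and infinite-dimensional. There are closed cones with
\[
K_1\cap K_2=\{0\},\qquad K_1+K_2=\HH,\qquad\theta(K_1,K_2)\ge\alpha
\]
such that the following are equivalent for every operator $B$ from $\HH$ into a Hilbert space:
\begin{enumerate}
\item $B$ is dominated by an operator that opens $(K_1,K_2)$ to $\beta$.
\item $B$ is Hilbert--Schmidt.
\end{enumerate}
\end{theorem}

\begin{proof}
Use Proposition~\ref{p:model} with $m=\infty$ and $q=\tau/\sigma$. The cones meet only in $0$ because their angle is positive. If $T$ opens them to $\beta$, then $T_1$ and $T_2$ are Hilbert--Schmidt. Hence so are $T$ and every operator it dominates. The converse follows from Theorem~\ref{t:open} and Fact~\ref{f:Pietsch}.
\end{proof}

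In Euclidean space, the bounds match in all three parameters.

\begin{theorem}\label{t:law} {\bf (sharp Euclidean cost)}
For each $q\in(0,1)$ there is $c_q'>0$ such that, whenever $n\ge3$ and $\alpha\le q\beta$,
\[
c_q'\,\frac{\tan\beta}{\alpha}\bigl(1+\beta\sqrt n\bigr)\le\Gamma_{\alpha,\beta}(\Id_n)\le2\,\frac{\tan\beta}{\alpha}\bigl(1+\beta\sqrt n\bigr).
\]
\end{theorem}

\begin{proof}
Note that $\beta/2\le\sigma\le\beta$ and $\tau\le\alpha$. The upper bound thus follows from Theorem~\ref{t:upper}.

By convexity of the tangent, $\tau\le q\sigma$. Embed the cones of Proposition~\ref{p:model} isometrically in $\R^n$, with $m=\lfloor(n-1)/2\rfloor\ge n/4$. If $T$ dominates $\Id_n$, then $\norm{T_1}_{\HS},\norm{T_2}_{\HS}\ge\sqrt m$. Moreover, $\sigma\ge\frac13\tan\beta$ for $\beta\le\pi/4$, and $\sigma\ge\frac13$ for $\beta\ge\pi/4$. Therefore
\[
\Gamma_{\alpha,\beta}(\Id_n)\ge\frac{c_q\sigma^2\sqrt n}{2\tau}\max\{1,\tan\beta\}\ge\frac{c_q}{12}\,\frac{\tan\beta}{\alpha}\,\beta\sqrt n .
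\]
This suffices if $\beta\ge\pi/4$, since then $\beta\sqrt n\ge1$. If $\beta<\pi/4$, consider also the lines through two unit vectors $x,y$ at angle $\alpha$. An operator that dominates $\Id_n$ and opens them to $\beta$ satisfies $\norm T\norm{x-y}\ge\sigma\norm{x+y}$. Hence $\Gamma_{\alpha,\beta}(\Id_n)\ge\sigma/\tau\ge\tan\beta/(3\alpha)$, and we average the two lower bounds.
\end{proof}

\begin{remark} {\bf (the threshold $\beta\approx n^{-1/2}$)}
For subspaces of $\R^n$, $n\ge2$, the worst-case cost is exactly $\sigma/\tau$. The two lines above give the lower bound. For the upper bound, work in each of the mutually orthogonal planes spanned by a pair $x,y$ of principal unit vectors at an angle below $\beta$, and stretch the direction $x-y$ until that angle is $\beta$. By Theorem~\ref{t:upper}, the ratio of the conical to the linear cost lies between $1$ and $(1+2\sigma\sqrt n)/(1-\sigma^2)$. It thus tends to $1$ when $\beta\sqrt n\to0$. By Theorem~\ref{t:law}, it tends to infinity when $\beta\sqrt n\to\infty$ and $\alpha\le\beta/2$.
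\end{remark}

\begin{remark} {\bf (why $\beta<\pi/2$)}
Let $K_1$ be a line in $\R^2$, and let $K_2$ be a closed sector with nonempty interior that meets $K_1$ only in $0$. A right angle between $TK_1$ and $TK_2$ forces $TK_1\perp TK_2$, which is impossible for injective $T$. Hence Theorem~\ref{t:open} has no analogue for $\beta=\pi/2$.
\end{remark}

Our constant $c_q'$ tends to $0$ as $q\uparrow1$, so Theorem~\ref{t:law} does not give the cost of very small relative gains. We leave this case open.

\begin{question}
What is the order of $\Gamma_{\alpha,\beta}(\Id_n)$ when $n\to\infty$ and $\alpha/\beta\to1$ simultaneously?
\end{question}

\end{document}
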